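# A random learning curve for the inverse Ising problem in the spin-glass phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of the Gaussian couplings of a zero-field Sherrington–Kirkpatrick model from $M=\alpha N$ equilibrium samples, at a known inverse temperature $\beta$. For every $\beta$, we prove that the smallest achievable mean-square error behaves as $c/\alpha$ when first $N\to\infty$ and then $\alpha\to\infty$, and we determine $c$. For $\beta\le1$ it equals $(1+\beta^2)^2$. For $\beta>1$ it is a non-constant random variable, given by a formula in the pure states of the Parisi solution, and its smallest and largest values are explicit. We also show that for every $\beta>1$ the optimal error fails to be self-averaging at all sufficiently small and all sufficiently large $\alpha$. For $\beta\ge25$ it fails at every $\alpha$. The results for $\beta>1$ use recent theorems of Lopatto and of Aronow and Lopatto on the forward problem.

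---

Pairwise Ising models are routinely fitted to neural recordings and protein families [1], often with about as many samples as variables. The basic theoretical question in this regime is how accurately the couplings can be recovered.

The standard test case is the Sherrington–Kirkpatrick (SK) model. Let $J$ be symmetric with zero diagonal and independent entries $J_{ij}\sim\mathcal N(0,\beta^2/N)$ for $i<j$. The data $S=(s^1,\dots,s^M)$ consist of $M=\lfloor\alpha N\rfloor$ independent samples from
$$P_J(\sigma)\propto \exp(\sigma^{\mathsf T}J\sigma/2),\qquad \sigma\in\{\pm1\}^N .$$
An estimator $\hat J(S)$ has error $\mathcal E(\hat J)=N^{-1}\sum_{i,j}(\hat J_{ij}-J_{ij})^2$.

Berg [2] used replicas and a small-coupling expansion to analyse estimators that minimise a convex objective function row by row. In that theory the error is self-averaging: almost all instances give the same value. Bachschmid-Romano and Opper [3] treated the whole paramagnetic phase with the cavity and replica methods. They predicted that both the best row-wise objective and mean-field inversion have error $(1+\beta^2)^2/\alpha$ at large $\alpha$.

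These calculations leave open whether another method does better, and they do not cover $\beta>1$. For low temperatures, Nguyen and Berg [4] proposed sorting the samples into thermodynamic states, an idea we use below. The rigorous learning guarantees of [5] use polynomially many samples and do not give sharp constants.

In this paper we find the asymptotic learning curve of the best estimator at every temperature. In the spin-glass phase it depends on the instance, even as $N\to\infty$. This happens although the prior has independent entries and the posterior is strongly log-concave. Concentration theorems for Bayes-optimal inference such as [6] assume that the free energy of the posterior concentrates, so they do not exclude this behaviour.

**The optimal reconstruction.** Let $\bar J=\mathbb E[J\mid S]$ and $\mathcal E_N=\mathcal E(\bar J)$. The log-likelihood is concave, so in every direction the posterior variance is at most the prior variance. Projecting $J-\bar J$ onto the direction of $\hat J-\bar J$ gives
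$$\mathcal E(\hat J)\ge \mathcal E_N-O_{\mathbb P}(N^{-2})\tag{1}$$
for every estimator. Thus $\mathcal E_N$ is the optimal error instance by instance, as well as on average.

**Order parameters.** Let $\zeta$ be the Parisi measure, $q$ the largest point of its support, and $\chi=1-q$. The Parisi equation and its diffusion are
$$\partial_u\Phi=-\tfrac{\beta^2}{2}\big(\Phi_{xx}+\zeta[0,u]\,\Phi_x^2\big),\qquad \Phi(1,x)=\log\cosh x,$$
$$dX_u=\beta^2\zeta[0,u]\,\Phi_x(u,X_u)\,du+\beta\,dB_u,\qquad X_0=0 .$$
Write $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$ and $\mathcal Q_N=(|R(s^\mu,s^\nu)|)_{\mu\neq\nu}$. For $\beta>1$ we use two recent results.

* **(A)** [7] The support of $\zeta$ is $[0,q]$ with $q>0$, and $\zeta$ has an atom at $q$.
* **(B)** [8] The array $\mathcal Q_N$ converges in law to the overlap array $\mathcal Q$ of the Ruelle cascade [9] with parameter $\zeta$.

The cascade consists of countably many states $a$, with random weights $w_1>w_2>\cdots$ and ultrametric overlaps $q_{ab}$, where $q_{aa}=q$. We have $\mathcal Q=(q_{a_\mu a_\nu})$, with the $a_\mu$ drawn independently from $w$. The array $\mathcal Q$ determines the cascade.

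Given the cascade, let $X^a$ be copies of $X$ such that $X^a$ and $X^b$ coincide until time $q_{ab}$ and then evolve independently. The cavity field and the spin variance in state $a$ are
$$h_a=X^a_q,\qquad v_a=\operatorname{sech}^2h_a .$$
We write $\mathsf E$ for the average over these fields at fixed cascade, and drop the index when it is irrelevant. For $\beta\le1$ there is one state, with $q=0$ and $h=0$.

Let $\mathsf J$ be a semicircular variable of variance $\beta^2$, free from the commuting family $(h_a)$. Define
$$K_a=\frac1{v_a}+\beta^2\chi-\mathsf J,\qquad \mathsf H=\sum_a w_a\,K_a^{-1}\otimes K_a^{-1}.\tag{2}$$
We write $\tau$ for the trace on this algebra and on its tensor square. Concretely, $\tau$ is the limiting normalised trace when $\mathsf J$ is replaced by a large Gaussian matrix and the fields by diagonal matrices independent of it. The operator $K_a$ is the Hessian of the Thouless–Anderson–Palmer (TAP) free energy in state $a$ [10], and $\mathsf H$ plays the role of the Fisher information.

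**The learning curve.** At fixed $\alpha$ the pair $(\mathcal E_N,\mathcal Q_N)$ is tight. Let $(\mathcal E_\alpha,\mathcal Q)$ denote any of its limit points in law.

**Theorem 1.** *Let $\beta>0$ and $c=\tau(\mathsf H^{-1})$. For any choice of limit points,*
$$\lim_{\alpha\to\infty}\mathbb E\,|\alpha\,\mathcal E_\alpha-c|=0 .$$
*The essential infimum and supremum of $c$ are*
$$c_-=\Big(\frac1{\mathsf Ev}+\beta^2\chi\Big)^2,\qquad c_+=\Big(\mathsf E\frac1v+\beta^2\chi\Big)^2,\tag{3}$$
*where $\mathsf Ev=\chi$. For $\beta\le1$ both equal $(1+\beta^2)^2$. For $\beta>1$ we have $c_-<c_+$, with $c_-\le(1+\beta^2)^2$ and $c_+\ge\frac14e^{4\beta^2-8}$.*

In the paramagnetic phase, the constant predicted in [3] is therefore optimal among all estimators. In the spin-glass phase, $c_+$ is approached when one state carries almost all the weight. The same spins are then frozen in nearly every sample. The value $c_-$ is approached when the weight is spread over many nearly orthogonal states.

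By (1), an estimator whose error converges to a constant must have error at least $(c_+-o(1))/\alpha$. At low temperature this exceeds the error attainable on favourable instances by a factor exponential in $\beta^2$.

**Lack of self-averaging.** The fluctuations also occur with few samples.

**Theorem 2.** *For every $\beta>1$ there are $0<\alpha_0(\beta)\le\alpha_1(\beta)<\infty$ such that*
$$\liminf_{N\to\infty}\operatorname{Var}\mathcal E_N>0$$
*whenever $0<\alpha<\alpha_0$ or $\alpha>\alpha_1$. If $\beta\ge25$, this holds for every $\alpha>0$.*

At small $\alpha$ the mechanism is marginal stability. Each state has soft modes that make $\tau(K_a^{-2})$ infinite, and their effect averages out when many states contribute.

**Correlations and the posterior.** The proofs, given in the Supplemental Material, have two parts.

First we approximate the correlation matrix in normalised trace norm by $\sum_aw_aK_a^{-1}$ plus a low-rank term that can be read off the data. Such formulas go back to [10], and much more precise versions are known for $\beta<1$ [11]. TAP equations for the pure states of generic models were proved in [12]. We obtain the version we need by differentiating the TAP equations along stochastic localisation [13].

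Then we insert this approximation into an integration-by-parts identity for the posterior. A Stein kernel [14] controls the soft modes.

**Conclusion.** Below the critical temperature, the optimal learning curve is a random object whose leading term is fixed by the Parisi solution. Several questions remain. We expect Theorem 2 to hold for all $\beta>1$ and $\alpha>0$, but we have not proved it for intermediate $\alpha$ when $1<\beta<25$. We have not identified the limit law at finite $\alpha$, and we have not treated non-Gaussian couplings.

---

# Supplemental Material

For $N\times N$ matrices, $\|A\|$ is the operator norm, $\|A\|_p=(N^{-1}\operatorname{Tr}|A|^p)^{1/p}$, and $(A,B)=N^{-1}\operatorname{Tr}A^{\mathsf T}B$. Let $\mathbb S$ be the space of symmetric matrices with zero diagonal. For operators on $\mathbb S$ we use $\operatorname{tr}=2N^{-2}\operatorname{Tr}$ and $\|\cdot\|_1=\operatorname{tr}|\cdot|$. Norms of limiting operators refer to $\tau$.

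We write $C=C(J)$ for the correlation matrix of $P_J$, and $\hat C=M^{-1}\sum_\mu s^\mu s^{\mu\mathsf T}$. We do not distinguish $\alpha$ from $M/N$. The letter $\kappa$ denotes finite constants that depend only on $\beta$ and on any subscripts.

## 1. Properties of the Parisi solution

Let $\gamma(u)=\mathsf E\,\Phi_x(u,X_u)^2$. The derivative $\gamma'=\beta^2\mathsf E\,\Phi_{xx}^2$ is continuous, and on the support of $\zeta$ one has $\gamma(u)=u$ and $\gamma'(u)\le1$ [15]. Since $\Phi_x=\tanh$ on $[q,1]$, these facts and (A) give
$$\mathsf Ev=\chi,\qquad \beta^2\,\mathsf Ev^2\le1,\quad\text{with equality if }\beta>1.\tag{4}$$

**Lemma 3.**
*(a) For $u\in[q,1]$ with $u>0$, the density of $X_u$ is $\psi_u(x)\cosh x$, where $\psi_u$ is even and nonincreasing in $|x|$.*

*(b) If $\beta>1$, then $\beta\chi<1$, $\ \beta^{-2}\le\chi\le2\beta^{-2}$, and $\mathsf E[1/v]\ge\frac12e^{2\beta^2q}$.*

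*(c) For every $\varepsilon>0$ there is $\varepsilon'>0$ such that $P_J^{\otimes2}(|R|\ge q+\varepsilon)\le e^{-\varepsilon'N}$ with probability tending to one.*

*Proof.* (a) By Girsanov's theorem and Itô's formula, the law of $X$ on $[0,u]$ has density
$$\exp\Big(\Phi(u,X_u)-\int_{[0,u]}\Phi(s,X_s)\,\zeta(ds)\Big)$$
with respect to the law of $\beta B$. The first term gives the factor $\cosh x$. Since $\Phi$ is even and convex in $x$, Prékopa's theorem, applied after discretising time, shows that $\psi_u$ is even and log-concave.

(b) The bounds $\beta\chi<1$ and $\chi\ge\beta^{-2}$ follow from (4), since $v\le1$ is not constant. Let $\tilde{\mathsf E}[\cdot]=\mathsf E[v\,\cdot]/\chi$. By (a), under $\tilde{\mathsf E}$ the variable $|h|$ is stochastically smaller than under the density $\pi^{-1}\operatorname{sech}x$. Hence
$$\frac1{\beta^2\chi}=\tilde{\mathsf E}v\ge\frac12,\qquad \tilde{\mathsf E}\,v^{-1/4}\le\frac1\pi\int\operatorname{sech}^{1/2}x\,dx<1.67.\tag{5}$$
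The drift of $X$ has the sign of $X$, so $\mathsf E\cosh 2X_q\ge e^{2\beta^2q}$. This gives the last bound.

(c) For $u>q$, Itô's formula gives
$$\gamma''(u)=\beta^4\int(4\operatorname{sech}^3x-6\operatorname{sech}^5x)\,\psi_u(x)\,dx .$$
The bracket changes sign once as $|x|$ grows, from negative to positive, and its integral is $-\pi/4$. By (a), $\gamma''<0$. Therefore $\gamma(u)<u$ on $(q,1]$.

Let $\mathcal P$ be the limiting free energy. For $u\ge0$, the two-replica Guerra–Talagrand bound [16] gives
$$\frac1N\,\mathbb E\log\sum_{R(\sigma,\sigma')=u}e^{(\sigma^{\mathsf T}J\sigma+\sigma'^{\mathsf T}J\sigma')/2}\le2\mathcal P-\tfrac12(\gamma(u)-u)^2 .$$
This is the bound with identical fields and parameter $\zeta/2$ below $u$, and independent fields and parameter $\zeta$ above $u$. As a function of the Lagrange multiplier, it has value $2\mathcal P$ and slope $\gamma(u)-u$ at zero, and second derivative at most one. Gaussian concentration, spin-flip symmetry and a sum over $u$ finish the proof. ∎

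Part (b) implies the estimates on $c_\pm$ stated in Theorem 1.

## 2. Reading the states off the samples

Call the last $L_N$ samples *references*. For $\beta>1$, let $F(\sigma)$ be the average of $\operatorname{sign}(R(\sigma,s))\,s$ over those references $s$ with $|R(\sigma,s)|\ge q-\varepsilon_N$. Set $F(\sigma)=0$ if there are none, or if $\beta\le1$.

**Lemma 4.** *One can choose $\varepsilon_N\to0$ and $L_N\to\infty$, with $L_N=o(\sqrt N)$, so that the following holds for every $k$. Jointly with $\mathcal Q_N\to\mathcal Q$, the empirical distribution over sites $i$ of*
$$\big(1-F_i(s^\mu)^2,\ (s^\mu_i-F_i(s^\mu))^2\big)_{\mu\le k}$$
*converges to the law, given $\mathcal Q$, of $\big(v_{a_\mu},(\sigma^\mu-\tanh h_{a_\mu})^2\big)_{\mu\le k}$. Given the fields, the $\sigma^\mu$ are independent signs with means $\tanh h_{a_\mu}$. In particular, $|F(s^1)|^2/N$ and $s^1\cdot F(s^1)/N$ converge to $q$.*

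*Proof.* Only $\beta>1$ needs an argument.

*Signs.* By the Dovbysh–Sudakov representation [9] and (B), any limit of the signed overlap array is generated by a symmetric measure on vectors $\pm e_a$ with $|e_a\cdot e_b|=q_{ab}$. We check that the signs can be chosen so that $e_a\cdot e_b=q_{ab}$.

By (A), the values $q_{ab}$ at fixed $a$ are dense in $[0,q]$. For $0<u\le q$, let $e_a(u)$ be a weak limit of vectors $\pm e_b$ that have distinct overlaps $q_{ab}\to u$ and positive product with $e_a$. Ultrametricity gives $|e_a(u)\cdot e_a(u')|=\min(u,u')$ for any two such limits. Hence the path $e_a(\cdot)$ is well defined and continuous, and $e_a(q)=e_a$.

For $u\le q_{ab}$ we have $e_a(u)=\epsilon_{ab}e_b(u)$, with a sign $\epsilon_{ab}$ that does not depend on $u$. For $u\ge q_{ab}$ we have $|e_a(u)\cdot e_b|=q_{ab}$. By continuity, $e_a\cdot e_b=\epsilon_{ab}q_{ab}$. Taking $u$ small shows that the signs multiply to one around every triangle, so they can be absorbed into the $e_a$.

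*Cavity step.* Remove $n$ spins. The remaining Gibbs measure is that of an $(N-n)$-spin model at the same $\beta$, tilted by a bounded multiple of the energy per spin. This energy concentrates, because $\mathcal P$ is differentiable in $\beta$ [17]. So the remaining system has the same limiting overlaps.

The fields acting on the removed spins are independent Gaussian processes with covariance $\beta^2R+o(1)$. By the continuity theorem for such averages [9, Theorem 1.3], the joint law of the overlaps and of these spins converges. In the limit, the cascade is tilted by $\prod_{i\le n}\cosh h_{a,i}$, where the $h_{\cdot,i}$ are independent Gaussian fields with covariance $\beta^2q_{ab}$. Spin $i$ has mean $\tanh h_{a,i}$, up to a global sign.

We now use the tilting property of Ruelle cascades [18]. States sampled from the tilted weights again have overlap array $\mathcal Q$. Given this array, their fields at different sites are independent copies of the branching diffusion.

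As $n$ is arbitrary, this identifies the limiting empirical distribution of the spins of any fixed number of samples. Every state has positive weight. The law of large numbers within a state therefore gives the claim as $N\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. A diagonal argument provides $\varepsilon_N$ and $L_N$. ∎

Define the diagonal matrices
$$V(\sigma)=\operatorname{diag}\big(\max\{1-F_i(\sigma)^2,1/N\}\big),\qquad D(\sigma)=V(\sigma)^{-1}+\beta^2\chi .$$
Each $D_\mu=D(s^\mu)$ is a function of the data alone.

## 3. The limiting operators

For $z>0$ put
$$g_a^\eta=(1/v_a+z)^{-1},\qquad \chi_\eta=\mathsf Eg_a^\eta,\qquad \eta=z-\beta^2(\chi-\chi_\eta).$$
By (4), $\beta^2\mathsf E(g_a^\eta)^2<1$, so $z\mapsto\eta$ is an increasing bijection of $(0,\infty)$. Biane's description of free convolution with a semicircle [19] then shows that $-\eta$ lies outside the spectrum of $K_a$.

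Let $G_a^\eta=(K_a+\eta)^{-1}$. By subordination [19], its conditional expectations onto the fields and onto $\mathsf J$ are
$$\tau[G_a^\eta\mid h]=g_a^\eta,\qquad \tau[G_a^\eta\mid\mathsf J]=(1/\chi_\eta+\beta^2\chi_\eta-\mathsf J)^{-1}.\tag{6}$$
Thus $K_a\ge0$ has no kernel and $\tau(K_a^{-1})=\chi$. The operator $\mathsf H_\eta=\sum_aw_aG_a^\eta\otimes G_a^\eta$ satisfies $\|\mathsf H-\mathsf H_\eta\|_1=\chi^2-\chi_\eta^2$.

Semicircular integration by parts gives $\tau[G_a^\eta G_b^{\eta'}\mid h]=g_a^\eta g_b^{\eta'}\big(1+\beta^2\tau(G_a^\eta G_b^{\eta'})\big)$. Hence
$$\tau(G_a^\eta G_b^{\eta'})=\frac{y}{1-\beta^2y},\qquad y=\mathsf E\,g_a^\eta g_b^{\eta'}.\tag{7}$$

Let $\omega=1/\chi+\beta^2\chi$ and $\mathsf H_\infty=(\omega-\mathsf J)^{-1}\otimes(\omega-\mathsf J)^{-1}$. By (6), this is the conditional expectation of $\mathsf H$ onto the two copies of $\mathsf J$.

**Lemma 5.** *The essential infimum and supremum of $c$ are $c_-$ and $c_+$. For $x>0$,*
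$$0\le c-\tau\big((x+\mathsf H)^{-1}\big)\le\kappa x.\tag{8}$$
*For every $\varepsilon>0$, the event $\|\mathsf H-\mathsf H_\infty\|_1<\varepsilon$ has positive probability.*

*Proof.* Operator convexity gives $\mathsf H^{-1}\le\sum_aw_aK_a\otimes K_a$. Hence $c\le\tau(K)^2=c_+$ and $\tau(\mathsf H^{-2})\le\tau(K^2)^2<\infty$, which implies (8). Jensen's inequality gives $c\ge\tau(\mathsf H_\infty^{-1})=c_-$. For $\beta\le1$ we have $\mathsf H=\mathsf H_\infty$ and $c_-=c_+$, so assume $\beta>1$.

By (8) and the resolvent identity, $c$ is uniformly continuous as a function of $\mathsf H$ in $\|\cdot\|_1$. The weights are Poisson–Dirichlet with parameter $\zeta[0,q)\in(0,1)$. So $w_1$ is arbitrarily close to one with positive probability. On this event $\mathsf H$ is close to $K_1^{-1}\otimes K_1^{-1}$, and $c$ is close to $c_+$.

For small $u>0$, the clusters defined by $q_{ab}\ge u$ have Poisson–Dirichlet weights with parameter $\zeta[0,u)\in(0,1)$. With positive probability all these weights are below $u$. Then $\sum_{a,b}w_aw_bq_{ab}\le2u$.

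As $q_{ab}\to0$, we have $\mathsf Eg_a^\eta g_b^\eta\to\chi_\eta^2$. On the events just described, (7) therefore gives, as $u\to0$,
$$\|\mathsf H_\eta\|_2^2=\sum_{a,b}w_aw_b\,\tau(G_a^\eta G_b^\eta)^2\longrightarrow\Big(\frac{\chi_\eta^2}{1-\beta^2\chi_\eta^2}\Big)^2 .$$
By (6), the limit is the squared norm of the conditional expectation of $\mathsf H_\eta$. So $\mathsf H_\eta$ approaches that conditional expectation in $\|\cdot\|_2$. Choosing first $\eta$ and then $u$ small makes $\mathsf H$ close to $\mathsf H_\infty$, and $c$ close to $c_-$. ∎

We now define the counterparts of these operators at finite $N$. Fix a smooth, positive, decreasing function $f_\eta$, bounded together with its first two derivatives, such that $f_\eta(x)=1/(x+\eta)$ for $x\ge0$. Set
$$\mathcal G_\eta(J)=\frac1k\sum_{\mu\le k}f_\eta(D_\mu-J).$$
Let $\mathcal H_\eta(J)$ be the derivative of this map in $J$, compressed to $\mathbb S$. In the eigenbasis of $D_\mu-J$, the derivative of the $\mu$th term multiplies matrix entries by $-(f_\eta(x)-f_\eta(y))/(x-y)$. This kernel is nonnegative, bounded and Lipschitz, and it equals $f_\eta(x)f_\eta(y)$ for $x,y\ge0$. The Hilbert–Schmidt estimate for Lipschitz functions of commuting matrices gives
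$$\mathcal H_\eta\ge0,\qquad\|\mathcal H_\eta(J)-\mathcal H_\eta(J')\|_1\le\kappa_\eta\|J-J'\|_2.\tag{9}$$

**Lemma 6.** *Jointly with $\mathcal Q_N$, the family $(D_\mu-J)_{\mu\le k}$ converges to $(K_{a_\mu})_{\mu\le k}$, in the sense of normalised traces of products of bounded continuous functions. For continuous $\varphi$,*
$$\operatorname{tr}\varphi(\mathcal H_\eta(J))\longrightarrow\tau\,\varphi\Big(\frac1k\sum_{\mu\le k}G^\eta_{a_\mu}\otimes G^\eta_{a_\mu}\Big).$$
*The same limits hold simultaneously for a posterior sample $J'$. For $\eta<\eta_0$,*
$$\limsup_N\,\mathbb E\|\mathcal H_\eta-\mathcal H_{\eta_0}\|_1\le2(\chi^2-\chi_{\eta_0}^2).\tag{10}$$

*Proof.* The matrix $J$ is asymptotically free from all bounded diagonal matrices simultaneously, by an argument also used in [20]. On the event $\|J\|\le3\beta$, normalised traces of polynomials concentrate at speed $N^2$. A net of $k$-tuples of diagonal matrices has only $e^{O(N)}$ elements.

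Truncating the large entries of $D_\mu$ is a perturbation of small relative rank. Lemma 4 therefore gives the first claim. It applies to $J'$ because $(J',S)$ has the same law as $(J,S)$.

For the second claim, approximate the kernel by sums of products and $\varphi$ by polynomials. On symmetric matrices, the compression of $A\otimes B$ has trace $\frac12\operatorname{Tr}A\operatorname{Tr}B+O(N)$. Removing the diagonal is a perturbation of rank $O(N)$, which does not affect the limit. Finally, (10) holds because the two kernels are ordered on $[0,\infty)^2$. ∎

From now on, $o_*(1)$ denotes a quantity whose expected absolute value vanishes as $N\to\infty$, then $k\to\infty$, then $\eta\to0$. All other parameters are held fixed in this limit.

## 4. The correlation matrix

**Proposition 7.** *There is a matrix $\Lambda$, depending only on the data, such that $\|C-\Lambda-\mathcal G_\eta(J)\|_1^2=o_*(1)$.*

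*Proof.* We may restrict to the event $\|J\|\le3\beta$. Let $\sigma\sim P_J$ be a further sample, and observe $y_t=t\sigma+B_t$, where $B$ is a Brownian motion in $\mathbb R^N$. Let $\mathcal F_t$ be generated by $J$ and the observations up to time $t$. Let $m_t$ and $\Gamma_t$ be the conditional mean and covariance of $\sigma$.

The process $W_t=y_t-\int_0^tm_s\,ds$ is a Brownian motion, and $dm_t=\Gamma_t\,dW_t$ [13]. Hence $\mathbb E|m_t|^2/N$ is nondecreasing and $\int_0^\infty\mathbb E\operatorname{Tr}\Gamma_t^2\,dt\le N$.

It suffices to work along a subsequence with two properties. First, $\mathbb E|m_t|^2/N\to q(t)$ for every $t$. Second, for almost every $t$, $\mathbb E\operatorname{Tr}\Gamma_t^2=o(N^2)$, both in the full system and in the system with spin 1 removed. Call such times $t$ *regular*.

*Step 1: weak observations reveal only the state.* Let $\sigma'$ be a second sample from the conditional law of $\sigma$. Given $J$, the law of $(\sigma,\sigma')$ has relative entropy at most $I(\sigma;y_t)\le tN/2$ with respect to $P_J^{\otimes2}$. By Lemma 3(c) and the entropy inequality,
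$$\mathbb P\big(|R(\sigma,\sigma')|\ge q+\varepsilon\big)\le t/(2\varepsilon')+o(1).$$
Since $\mathbb ER(\sigma,\sigma')\to q(t)$, we obtain $q(0+)\le q$.

Comparison with the estimator $y_t/t$ gives $\mathbb E[\Gamma_t\mid J]\le I/t$. The vector $F(\sigma)$ is a signed average of references, and these are independent of $(\sigma,y)$ given $J$. Thus $\mathbb E|F(\sigma)\cdot(\sigma-m_t)|\le L_N\sqrt{N/t}=o(N)$. With Lemma 4 this yields
$$\lim_N\,\mathbb E|m_t-F(\sigma)|^2/N=q(t)-q\longrightarrow0\qquad(t\downarrow0).\tag{11}$$

*Step 2: TAP equations at regular times.* Remove spin 1, and write $J_1$ for its vector of couplings. The joint law of the couplings, the remaining spins and their observations has density at most $\cosh(J_1\cdot\sigma)$ with respect to the cavity law, under which $J_1$ is independent of the rest. This density is bounded in $L^2$, so convergence in probability transfers from the cavity law.

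Let $\nu$ be the conditional cavity measure and $m'$ its mean. Put $x=\sigma-m'$ and $b'=\beta^2(1-|m'|^2/N)$. Regularity gives $\beta^2|x|^2/N=b'+o(1)$, and $x^1\cdot x^2/N=o(1)$ for two replicas. Computing two moments over $J_1$ shows that
$$\nu(e^{\theta J_1\cdot x})=e^{\theta^2b'/2}+o_{\mathbb P}(1)$$
for every $\theta$. By convexity, the derivatives in $\theta$ converge as well. Taking $\theta=\pm1$ gives
$$m_{t,1}=\tanh(y_{t,1}+J_1\cdot m')+o_{\mathbb P}(1),\qquad (Jm_t)_1=J_1\cdot m'+b'm_{t,1}+o_{\mathbb P}(1).$$

Adding the spin changes $\nu$ by a density with tight $L^2(\nu)$ norm, and the covariance of $\nu$ has norm $o_{\mathbb P}(N)$. Hence the mean moves by $o_{\mathbb P}(\sqrt N)$. With $b_t=\beta^2(1-|m_t|^2/N)$ we conclude that
$$\mathbb E\big|m_{t,i}-\tanh\big(y_{t,i}+((J-b_t)m_t)_i\big)\big|\to0.\tag{12}$$

*Step 3: linear response.* Take a regular $t$ at which $q(\cdot)$ is differentiable, and a small $\delta>0$ such that $t+\delta$ is regular. Denote increments over $[t,t+\delta]$ by a dot. Then
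$$\limsup_N\mathbb E|\dot m|^2/N\le\kappa_t\delta,\qquad \mathbb E(m_t\cdot\dot m)^2\le N\,\mathbb E\|\Gamma_t\|=o(N^2).$$
It follows that $\limsup_N\mathbb E|\dot b|\le\kappa_t\delta$. The argument of tanh in (12) changes by
$$u=\dot y+(J-b_t)\dot m-\dot b\,m_{t+\delta},\qquad \limsup_N\mathbb E|u|^2/N\le\kappa_t\delta .$$
The first-order Taylor remainder of tanh is at most $|u_i|^{3/2}$, and $|\dot y_i-\dot W_i|\le\delta$. With $V_t=\operatorname{diag}(1-m_{t,i}^2)$ we obtain
$$\dot m=V_t\big(\dot W+(J-b_t)\dot m\big)+r,\qquad\limsup_N\mathbb E|r_i|^{4/3}\le\kappa_t\delta .$$

Multiply by $\dot W^{\mathsf T}/\delta$ and condition on $\mathcal F_t$. The matrix $\mathbb E[\dot m\dot W^{\mathsf T}\mid\mathcal F_t]/\delta$ is the time average of $\mathbb E[\Gamma_s\mid\mathcal F_t]$. It lies below $\Gamma_t$, and the expected normalised trace of the difference is at most $\mathbb E|\dot m|^2/N$.

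By Hölder's inequality, row $i$ of $\mathbb E[r\dot W^{\mathsf T}\mid\mathcal F_t]/\delta$ has expected length at most $\kappa_t\delta^{1/4}+o(1)$. The trace norm of a matrix is at most the sum of the lengths of its rows. Letting $\delta\to0$ gives
$$\mathbb E\big\|(I-V_t(J-b_t))\Gamma_t-V_t\big\|_1\to0.\tag{13}$$

*Step 4: inversion.* Put $V=V(\sigma)$, $b=\beta^2\chi$ and $K=D(\sigma)-J$. By Cauchy–Schwarz,
$$\|(V_t-V)(J-b)\Gamma_t\|_1^2\le\frac1N\sum_i(V_t-V)_{ii}^2\;\mathbb E\big[((J-b)\sigma)_i^2\mid\mathcal F_t\big].$$
The density bound of Step 2 shows that $(J\sigma)_i$ has Gaussian tails. So (11) allows us to replace $V_t$ and $b_t$ by $V$ and $b$ in (13). That is, $V(K\Gamma_t-I)$ is *negligible*: its expected norm $\|\cdot\|_1$ vanishes as $N\to\infty$ and then $t\downarrow0$ along the times of Step 3.

Let $\tilde f(x)=\operatorname{sign}(x)/(|x|+\eta)$ and $\vartheta(x)=1-x\tilde f(x)\in(0,1]$. The matrix $\tilde f(K)V^{-1}=\tilde f(K)(K+J-b)$ has norm at most $\kappa_\eta$. Multiplying by it shows that
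$$\Gamma_t-\tilde f(K)-\vartheta(K)\Gamma_t$$
is negligible. By Lemma 6 the limiting spectral measure of $K$ is carried by $(0,\infty)$, so we may replace $\tilde f$ by $f_\eta$.

Taking traces gives $\mathbb E(\vartheta(K),\Gamma_t)\to\chi-\chi_\eta$. Moreover, $\|\vartheta(K)\Gamma_t\|_1^2\le(\vartheta(K),\Gamma_t)$. Hence $\mathbb E\|\Gamma_t-f_\eta(K)\|_1$ is at most $(\chi-\chi_\eta)^{1/2}$ in the limit.

*Step 5: averaging.* Let $\mathbb E'$ denote expectation given $J$ and the references. Since $C=\mathbb E'[m_tm_t^{\mathsf T}+\Gamma_t]$, Step 4 and (11) imply
$$\limsup_N\,\mathbb E\big\|C-\mathbb E'[FF^{\mathsf T}]-\mathbb E'f_\eta(D(\sigma)-J)\big\|_1\le(\chi-\chi_\eta)^{1/2}.$$
Replacing the last average by $\mathcal G_\eta$ costs at most $\kappa_\eta/\sqrt k$.

Let $\Lambda$ be the empirical average of $FF^{\mathsf T}$ over the samples that are not references. The difference $\Lambda-\mathbb E'[FF^{\mathsf T}]$ has rank at most $L_N$, and its expected $\|\cdot\|_2^2$ is bounded. So it vanishes in $\|\cdot\|_1$.

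Finally, $\|C-\Lambda-\mathcal G_\eta\|_1\le2+\|\mathcal G_\eta\|_1$. The right side is bounded at fixed $\eta$ and converges to $2+\chi_\eta\le3$. The first-moment estimate therefore gives the second-moment estimate. ∎

## 5. An identity for the posterior

It is useful to allow side information. For $\rho\ge0$, let each $J_{ij}$ also be observed with independent Gaussian noise of variance $1/(\rho\alpha N)$. The value $\rho=0$ is the original problem.

Write $\langle\cdot\rangle$ for the posterior average, and set
$$\Delta=J-\langle J\rangle,\qquad e_\rho=\langle\|\Delta\|_2^2\rangle,\qquad\lambda=\beta^{-2}+\rho\alpha .$$
The posterior density on $\mathbb S$ is proportional to $e^{-NU/2}$. The Frobenius gradient of $U$ is $\lambda J+\alpha(C-I)$ plus a function of the observations, so $\nabla^2U\ge\lambda$. We use three consequences of this convexity.

* The Poincaré inequality gives $\mathbb E\big|\|\Delta\|_2^2-e_\rho\big|\to0$.
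* Linear forms in $\Delta$ are sub-Gaussian at scale $N^{-1/2}$. A net of the unit sphere then gives $\langle\|\mathcal B\Delta\|^2\rangle\le\kappa\|\mathcal B\|^2$ for every operator $\mathcal B$ on $\mathbb S$ that depends only on the observations.
* A density $e^{-\mathcal V}$ with $\nabla^2\mathcal V\ge\lambda'$ has a symmetric Stein kernel lying between $0$ and $1/\lambda'$ [14]. In our normalisation this is an operator $0\le\mathcal T(J)\le1/\lambda$ such that $\langle(\Delta,\Psi)\rangle=\langle\operatorname{tr}(\mathcal T\,\nabla\Psi)\rangle$ for smooth Lipschitz maps $\Psi:\mathbb S\to\mathbb S$. In particular, $\langle\operatorname{tr}\mathcal T\rangle=e_\rho$.

For symmetric $\mathcal B$ as above, integration by parts gives
$$\operatorname{tr}\mathcal B=\langle(\mathcal B\Delta,\nabla U)\rangle=\langle(\mathcal B\Delta,\lambda J+\alpha C)\rangle.\tag{14}$$
Insert Proposition 7. The matrix $\Lambda$ drops out because $\langle\Delta\rangle=0$. The remainder is small in trace norm and is paired with $\mathcal B\Delta$, which is bounded in operator norm. For uniformly bounded $\mathcal B$, the Stein kernel then gives
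$$\operatorname{tr}\mathcal B=\big\langle\operatorname{tr}\big[\mathcal T\,\mathcal B\,(\lambda+\alpha\mathcal H_\eta)\big]\big\rangle+o_*(1).\tag{15}$$

## 6. Many samples: proof of Theorem 1

*An a priori bound.* Let $A=J+(\|J\|+1)I$. Given $\sigma\sim P_J$, draw $\phi\sim\mathcal N(A\sigma,A)$. Conditionally on $\phi$, the spins are independent with variances $\operatorname{sech}^2\phi_i$. Keeping only the second-order part of the conditional variance and using Jensen's inequality, we get
$$\operatorname{Var}_{P_J}\Big(\sum_{i<j}a_{ij}\sigma_i\sigma_j\Big)\ge\sum_{i<j}\frac{a_{ij}^2}{u_{ij}},\qquad u_{ij}=\mathbb E[\cosh^2\phi_i\cosh^2\phi_j\mid J].$$
Both $(J\sigma)_i$ and $\|J\|$ have Gaussian tails, so $\mathbb Eu_{ij}^2\le\kappa$.

By the Brascamp–Lieb inequality [21], the posterior covariance $\Sigma$ of $(J_{ij})_{i<j}$ is at most $\operatorname{diag}\langle u_{ij}\rangle/M$, for every $\rho$. The derivative of $\mathbb E\operatorname{Tr}\Sigma$ with respect to the precision $\rho\alpha N$ is $-\mathbb E\operatorname{Tr}\Sigma^2$. Hence
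$$\mathbb Ee_0\le\kappa/\alpha,\qquad \mathbb E(e_0-e_\rho)\le\kappa\rho/\alpha .$$
The second quantity is the mean-square distance between the two posterior means. By Cauchy–Schwarz,
$$\limsup_N\,\alpha\,\mathbb E|\mathcal E_N-e_\rho|\le\kappa\sqrt\rho.\tag{16}$$

*Linearisation.* Let $\rho>0$, and take $\mathcal B=(\lambda+\alpha\langle\mathcal H_\eta\rangle)^{-1}$ in (15). Then
$$\mathcal B(\lambda+\alpha\mathcal H_\eta)=I+\alpha\mathcal B(\mathcal H_\eta-\langle\mathcal H_\eta\rangle).$$
Both $\mathcal T$ and $\mathcal B$ have norm at most $1/(\rho\alpha)$. With the resolvent identity we obtain
$$\big|\alpha e_\rho-\operatorname{tr}(\lambda/\alpha+\mathcal H_\eta(J))^{-1}\big|\le\rho^{-2}\big(d+\langle d\rangle\big)+o_*(1),\qquad d=\|\mathcal H_\eta(J)-\langle\mathcal H_\eta\rangle\|_1 .$$
Fix $\eta_0>\eta$ and compare $J$ with a posterior sample. By (9), (10) and the a priori bound,
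$$\limsup_N\mathbb Ed\le4(\chi^2-\chi_{\eta_0}^2)+\kappa_{\eta_0}\alpha^{-1/2}.$$

Now let $N\to\infty$, $k\to\infty$ and $\eta\to0$. Lemma 6, (8) and (16) give
$$\mathbb E|\alpha\mathcal E_\alpha-c|\le\kappa\big(\sqrt\rho+\rho+\alpha^{-1}\big)+\rho^{-2}\big(8(\chi^2-\chi_{\eta_0}^2)+\kappa_{\eta_0}\alpha^{-1/2}\big).$$
Send $\alpha\to\infty$, then $\eta_0\to0$, then $\rho\to0$. Together with Lemmas 3(b) and 5, this proves Theorem 1. ∎

## 7. Fluctuations of the error: proof of Theorem 2

Let $\beta>1$ and $\rho=0$. It suffices to show that no limit point $\mathcal E_\alpha$ is constant. For large $\alpha$ this follows from Theorem 1, since $c$ is not constant. For the remaining cases put
$$t=\mathcal E_\alpha/\beta^2\in[0,1],\qquad \xi=\alpha\beta^2\chi^2 .$$

*Instances with many states.* The spectrum of $\mathsf H_\infty$ lies in $[\ell_-,\ell_+]$, where $\ell_\pm=\chi^2(1\mp\beta\chi)^{-4}$. Put $r=(\ell_+-\ell_-)/\chi^2$.

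Let $T=\mathcal T/\beta^2$, so that $0\le T\le1$, and let $t_N=\langle\operatorname{tr}T\rangle$. Equation (15) with $\mathcal B=I$ reads
$$1-t_N=\alpha\beta^2\langle\operatorname{tr}T\mathcal H_\eta\rangle+o_*(1).$$
Moreover,
$$\begin{aligned}\langle\operatorname{tr}T\mathcal H_\eta\rangle-t_N\langle\operatorname{tr}\mathcal H_\eta\rangle&=(1-t_N)\langle\operatorname{tr}T\mathcal H_\eta\rangle-t_N\langle\operatorname{tr}(1-T)\mathcal H_\eta\rangle\\&\ge-t_N(1-t_N)\,r\chi^2-\big\langle\operatorname{tr}\big[(\ell_--\mathcal H_\eta)_++(\mathcal H_\eta-\ell_+)_+\big]\big\rangle .\end{aligned}$$
Passing to the limit with Lemma 6, we find that almost surely
$$1-t\ge\xi t\,(1-r(1-t))-\alpha\beta^2\|\mathsf H-\mathsf H_\infty\|_1 .$$
By Lemma 5, the support of $t$ therefore contains a point $t_0$ with
$$1-t_0\ge\xi t_0\,(1-r(1-t_0)).\tag{17}$$
In particular, $t_0\le1-\xi+(1+r)\xi^2$.

*The sampling noise.* Let $Z=\hat C-C$, so that $\nabla U=J/\beta^2-\alpha Z$. Put $x^\mu=s^\mu-F(s^\mu)$ and
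$$Z'=\frac1M\sum_{k<\mu\le M-L_N}\big(x^\mu x^{\mu\mathsf T}-\mathbb E'[x^\mu x^{\mu\mathsf T}]\big).$$
The omitted samples contribute $o(1)$ to $Z-Z'$ in $\|\cdot\|_1$. The rest of $Z-Z'$ has rank at most $2L_N$, and its expected $\|\cdot\|_2^2$ is bounded. Using Lemma 4 for the second bound, we get
$$\mathbb E\|Z-Z'\|_1^2\to0,\qquad\limsup_N\mathbb E\|Z'\|_2^2\le\chi^2/\alpha.\tag{18}$$

*Small $\alpha$.* Since $\langle\nabla U\rangle=0$, we have $\bar J=\alpha\beta^2\langle Z\rangle$. Fix $\eta_0$, and let
$$\Theta=\mathcal G_{\eta_0}-\langle\mathcal G_{\eta_0}\rangle,\qquad A=\langle Z\rangle-\Theta .$$
Because $\mathbb E\|A\|^2$ is bounded in $N$, (18) gives
$$\chi^2/\alpha+o(1)\ge\mathbb E\big[2(Z,A)-\|A\|_2^2\big]=\mathbb E\|\langle Z\rangle\|_2^2+\Omega,\qquad\Omega=\mathbb E\big[2(C,\Theta)-\|\Theta\|_2^2\big].$$
Also $\mathbb E\mathcal E_N=\mathbb E\|J\|_2^2-\mathbb E\|\bar J\|_2^2$, and $\mathcal E_N$ is uniformly integrable. Therefore
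$$\mathbb Et\ge1-\xi+\alpha^2\beta^2\liminf_N\Omega.\tag{19}$$

By Proposition 7, we can fix $\eta<\eta_0$ and $k$ so that replacing $C$ by $\mathcal G_\eta$ changes $\Omega$ by at most one in the limit. The bounds in its proof show that this choice does not depend on $\alpha$. After the replacement, $\Omega$ involves only posterior covariances of bounded Lipschitz functions of $J$.

The mutual information between $J$ and $S$ is at most $MN\log2$. By the Gaussian transport inequality, the expected squared Wasserstein distance in $\|\cdot\|_2$ between posterior and prior is at most $4\alpha\beta^2\log2$. As $\alpha\to0$, we may therefore compute these covariances under the prior, with the $D_\mu$ held fixed.

By (6) and (7), the limiting prior covariance of $f_\eta(D_\mu-J)$ and $f_{\eta_0}(D_\nu-J)$ is $p(\mathsf E g^\eta_{a_\mu}g^{\eta_0}_{a_\nu})$, where
$$p(y)=\frac{y}{1-\beta^2y}-y .$$
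The function $p$ is nonnegative and increasing, and $g^\eta\ge g^{\eta_0}$. Keeping only the pairs with $a_\mu=a_\nu$, we obtain
$$\liminf_{\alpha\to0}\,\liminf_N\,\Omega\ge\zeta(\{q\})\;p\big(\mathsf E(g^{\eta_0})^2\big)-1 .$$
As $\eta_0\to0$, the equality in (4) makes the right side diverge.

So (19) gives $\mathbb Et>1-\xi+(1+r)\xi^2\ge t_0$ for all small $\alpha$. Hence $t$ is not constant.

*Instances with one state.* Let $A_k$ be the event that all absolute overlaps among $s^1,\dots,s^k$ are at least $q-\varepsilon_N$. In the limit it becomes the event $a_1=\dots=a_k$, which has positive probability. Given this event, the Poisson–Dirichlet sampling rule puts a further sample in a different state with probability at most $1/k$.

Put $b(y)=1/(\beta^{-2}+\alpha y)$. Let $\mathcal B$ multiply the off-diagonal entry $(i,j)$ by $1_{A_k}\,b\big(V_{ii}(s^1)V_{jj}(s^1)\big)$. Equations (14) and (18) give
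$$\mathbb E[1_{A_k}\mathcal E_N]\ge2\,\mathbb E\operatorname{tr}\mathcal B-\mathbb E\|\mathcal B(J/\beta^2-\alpha Z')\|_2^2-o(1).$$

We expand the square. The cross term vanishes, because $Z'$ is centred given $J$, the first $k$ samples and the references. The matrix $(NJ_{ij}^2-\beta^2)_{i,j}$ has operator norm $o_{\mathbb P}(N)$. After approximating $b^2$ by a polynomial, we may therefore replace $J_{ij}^2$ by $\beta^2/N$.

The conditional variance of $Z'_{ij}$ is at most $\mathbb E'[x_i^2x_j^2]/M$. Its weighted average is evaluated by Lemma 4 for $k+1$ samples. Let $v'$ be an independent copy of $v$, and write $b=b(vv')$. We obtain
$$\mathbb E[\mathcal E_\alpha\mid a_1=\dots=a_k]\ge\mathsf E\big[2b-b^2(\beta^{-2}+\alpha vv')\big]-\frac{\alpha\beta^4}k=\mathsf Eb-\frac{\alpha\beta^4}k .$$
Let $Y=vv'/\chi^2$, so that $\mathsf EY=1$. Letting $k\to\infty$ gives
$$\operatorname{ess\,sup}t\ge t_1:=\mathsf Ef,\qquad f=\frac1{1+\xi Y}.\tag{20}$$

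*Every $\alpha$ at low temperature.* Let $\beta\ge25$. Lemma 3(b) gives $\beta\chi\le0.08$, so $r<0.67$.

Suppose that $t$ is constant. Then $t=t_0\ge t_1$ by (20). Inequality (17) says that $t_0/(1-t_0)-rt_0\le1/\xi$. Its left side is increasing in $t_0$, so it also holds for $t_1$. Dividing by $t_1$ gives
$$r\ge\frac1{1-t_1}-\frac1{\xi t_1}=\frac{\mathsf E[Y^2f]}{\mathsf E[Yf]}-\frac{\mathsf E[Yf]}{\mathsf Ef}.\tag{21}$$

The two ratios are the means of $Y$ under the weights $Yf$ and $f$. The first weight increases with $Y$ and the second decreases. So the first ratio is at least one and the second is at most one. By monotone likelihood ratios, both decrease with $\xi$.

At $\xi=1$ the ratios equal $(1-p_0)/p_0$ and $p_0/(1-p_0)$, where $p_0=\mathsf E[Y/(1+Y)]$. By (5),
$$p_0\le\mathsf EY^{3/4}=\chi^{1/2}\big(\tilde{\mathsf E}v^{-1/4}\big)^2\le4/\beta\le0.16 .$$
Treating $\xi\le1$ and $\xi\ge1$ separately, the right side of (21) is at least $1-p_0/(1-p_0)>0.8$. This contradicts $r<0.67$ and completes the proof of Theorem 2. ∎
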